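\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm,cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp Decay of Sensitivity for Total-Variation Regularized Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much the first decision of a total-variation (TV) regularized lookahead problem can depend on what lies beyond its window. The question arises in predictive online control (POC) with disturbance-action policies, whose path-length regret guarantee assumes that this dependence is exponentially small in the window length $W$. We show that the true law is a power whose exponent depends on the condition number $\kappa$ of the losses. For $\mu$-strongly convex losses, TV weight $\lambda$, and unconstrained decisions in any dimension $n\ge2$, the worst-case first-block error is, up to absolute constants,
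\[
\frac{\lambda}{\mu}\,W^{-\alpha(\kappa)},\qquad
\alpha(\kappa)=\frac12+\frac{\sqrt\kappa}{2(\kappa+\sqrt\kappa+1)}\in\Big(\frac12,\frac23\Big].
\]
The exponent is $1$ for scalar decisions and $1/2$ on the disturbance-action constraint set. No online rule improves on these rates. Errors this large are nevertheless rare: a two-sided window attains the optimal pointwise rate together with average error $\mathcal O(\frac{\lambda\log W}{\mu W})$, which is optimal up to the logarithm. Finally, we bound the regret of POC without any sensitivity assumption, and give a two-state system on which POC with logarithmic horizons has linear regret against a fixed policy.
\end{abstract}

\begin{IEEEkeywords}
decay of sensitivity, predictive control, total variation, disturbance-action controller, group fused lasso
\end{IEEEkeywords}

\section{Introduction}

A predictive controller optimizes over a short window and applies only the first decision. This is justified when that decision hardly depends on the unseen future. For smooth problems with suitable convexity and controllability, the dependence is exponentially small in the window length, a property known as exponential decay of sensitivity (EDS) \cite{Shin2022,Lin2021}. Regret bounds that decay exponentially in the lookahead are known for quadratic switching costs \cite{Li2021} and for linear time-varying systems \cite{Lin2021}. The framework of \cite{Lin2022} converts summable sensitivity bounds into regret bounds.

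Recently, Jiang, Li and Xie \cite{POC} brought lookahead to the disturbance-action controllers (DAC) of \cite{Agarwal2019}. Their predictive online control (POC) algorithm penalizes the Frobenius-norm total variation (TV) of a matrix-valued policy. Its regret bound contains the distance between the first block of each window minimizer and the corresponding block of the full-horizon minimizer. If this distance is assumed to satisfy EDS, logarithmic horizons give regret $\widetilde{\mathcal O}(1+P_T)$, where $P_T$ is the path length of the comparator. The smooth theory does not cover the TV penalty. We therefore ask: at what rate does the first-block error of a vector-valued TV-regularized window actually decay?

Two lines of work are close to this question. In turnpike theory, integral estimates are available for TV control costs and polynomial estimates for certain $L^1$ costs, as surveyed in \cite{Geshkovski2022}. Polynomial turnpikes also occur in infinite-dimensional oscillating systems \cite{Zuyev2026}. In statistics, the window problem with isotropic quadratic losses is the fused lasso or, for vectors, the group fused lasso \cite{Bleakley2011}. Zhang \cite{Zhang2019} bounded its solution elementwise, uniformly in the boundary values, for data that behave like noise around a constant. Chatterjee \cite{Chatterjee2024} found an exact pointwise formula for arbitrary scalar data. The scalar arguments use the order of the real line, and the scalar rate $1/W$ below is of the same kind and is included only for comparison. We know of no earlier sharp rate for vector decisions with arbitrary data, even for isotropic quadratic losses.

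Our contributions are the following.
\begin{itemize}
\item We determine the worst-case first-block error up to absolute constants (Theorem \ref{thm:main}). Without constraints and in dimension at least two, its exponent is $2/3$ at $\kappa=1$ and decreases to $1/2$ as $\kappa\to\infty$. On the DAC constraint set the exponent is $1/2$ for every $\kappa$. The upper bound follows from a monotonicity formula, and a discrete logarithmic spiral attains it.
\item We prove that the total influence of the boundary on $N$ consecutive stages is $\mathcal O(\frac\lambda\mu\log N)$, even if the worst boundary values are chosen separately for each stage (Theorem \ref{thm:total}). This determines how well an online rule can track the full-horizon minimizer, up to constants pointwise and up to a logarithm on average (Corollary \ref{cor:online}).
\item We give a guarantee for POC that needs no sensitivity assumption (Corollary \ref{cor:poc}). We also show that the EDS assumption cannot be dropped from the $\widetilde{\mathcal O}(1+P_T)$ bound of \cite{POC} (Proposition \ref{prop:example}).
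\end{itemize}

Several tools are borrowed. Differential inequalities for an energy flux are standard for Saint-Venant's principle \cite{Toupin1965}, and were used with a bounded flux by Collin and Krust \cite{Collin1991}. Sharp exponents that depend on an ellipticity ratio are familiar from planar elliptic equations \cite{Piccinini1972}. Constructing losses from prescribed differences is in the spirit of performance estimation \cite{Taylor2017}, and the splicing step in Corollary \ref{cor:poc} follows economic model predictive control \cite{Grune2013}.

Section \ref{sec:problem} describes the problem and the online rules. Section \ref{sec:analysis} contains the sensitivity analysis. Section \ref{sec:example} solves a control example exactly, and Section \ref{sec:conclusion} concludes.

\subsection{Mathematical notations}
Policy parameters are identified with vectors in $\R^n$, so that the Euclidean norm $\|\cdot\|$ is their Frobenius norm. Intervals of time indices consist of integers, and $\Delta M_j=M_j-M_{j-1}$. The normal cone of a convex set $\cM$ at $M$ is $\mathcal N(M)$, and $\Pi_\cM$ is the projection onto $\cM$. The letters $c,C$ denote positive absolute constants. In particular, they do not depend on $n$ or $\kappa$.

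\section{Problem description and algorithm design}\label{sec:problem}

Consider the system $x_{t+1}=Ax_t+Bu_t+w_t$ with stage costs $c_t(x_t,u_t)$ and the DAC policy $u_t=-Kx_t+\sum_{i=1}^HM_t^{[i-1]}w_{t-i}$, where $H\ge2$. The parameter ranges over a product of spectral-norm balls,
\[
\cM_{\rm DAC}=\{M:\|M^{[i-1]}\|_{\rm op}\le r_i,\ i=1,\dots,H\}.
\]
Let $f_t(M)$ be the expected truncated cost of the constant policy $M$, which is written $\tilde f_t$ in \cite{POC}. We allow a general decision set $\cM$ and general losses, subject to Assumption \ref{ass} below. Given $M_0\in\cM$ and $\lambda>0$, let $\mathbf M^*=(M_1^*,\dots,M_T^*)$ minimize
\[
g_T(\mathbf M)=\sum_{t=1}^T\big(f_t(M_t)+\lambda\|\Delta M_t\|\big)
\]
over $\cM^T$.

\subsection{Window problem and its sensitivity}
For boundary values $a,b\in\cM$, let $X(a,b)\in\cM^W$ minimize
\begin{equation}\label{eq:window}
\sum_{j=t}^{t+W-1}f_j(X_j)+\lambda\sum_{j=t}^{t+W}\|\Delta X_j\|,\qquad X_{t-1}=a,\quad X_{t+W}=b .
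\end{equation}

\begin{definition}[First-block sensitivity]
With $t=1$, let $S(W)=\sup\|X_1(a,b)-X_1(a,b')\|$. The supremum is over $a,b,b'\in\cM$ and over all losses satisfying Assumption \ref{ass}.
\end{definition}

It is convenient to work with the optimality conditions and leave the boundary values unspecified.

\begin{definition}[Extremal]
An extremal on $[r,s]$ consists of points $M_r,\dots,M_s\in\cM$ and multipliers $Z_r,\dots,Z_{s+1}$ of norm at most $\lambda$ such that
\begin{align}
Z_{j+1}-Z_j&\in\nabla f_j(M_j)+\mathcal N(M_j), && r\le j\le s,\label{eq:kkt1}\\
\ip{Z_j}{\Delta M_j}&=\lambda\|\Delta M_j\|, && r<j\le s.\label{eq:kkt2}
\end{align}
It starts from $a$ if \eqref{eq:kkt2} also holds for $j=r$ with $M_{r-1}=a$.
\end{definition}

By subdifferential calculus, the minimizer of \eqref{eq:window} is characterized as an extremal that also satisfies \eqref{eq:kkt2} at both boundary edges. Likewise, $\mathbf M^*$ is characterized as an extremal on $[1,T]$ that starts from $M_0$ and has $Z_{T+1}=0$. Any extremal on $[1,W]$ starting from $a$ equals $X(a,M_W)$. Hence $S(W)$ is the supremum of $\|M_1-M_1'\|$ over pairs of extremals on $[1,W]$ with the same losses and the same start.

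\subsection{Online rules}
A rule with lookahead $W$ chooses its decision at time $t$ from $M_0$ and $f_1,\dots,f_{t+W-1}$. As in \cite{POC}, losses are defined up to time $T+W-1$.

\emph{POC} \cite{POC} maintains the gradient iterates $\bar M_1=M_0$ and $\bar M_{j+1}=\Pi_\cM[\bar M_j-\delta\nabla f_j(\bar M_j)]$. At time $t$ it takes $W$ proximal-gradient steps of size $\eta$ on \eqref{eq:window}, with $a=M_{t-1}$ and $b=\bar M_{t+W}$, and plays the first block $M_t$. Let $\widehat M_t$ be the first block of the exact minimizer of this window. The mismatch in the regret bound of \cite{POC} is
\[
\mathcal E_{T,W}=\sum_{t=1}^T\|\widehat M_t-M_t^*\|,
\]
and the EDS assumption of \cite[Corollary III.1]{POC} is that $\|\widehat M_t-M^*_t\|\le C_{\rm EDS}\,\xi^W$ for some $\xi<1$.

We also consider a \emph{two-sided rule}. Set $f_j=\frac\mu2\|\cdot-M_0\|^2$ for $j\le0$. At time $t\le T-W$, solve the window problem on $[t-W+1,t+W-1]$ with arbitrary boundary values, and play its middle block. At time $t>T-W$, all of $f_1,\dots,f_T$ are known, and the rule plays $M_t^*$.

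\section{Sensitivity Analysis}\label{sec:analysis}

We first prove the upper bound, then construct matching examples, and finally turn to online rules.

\begin{assumption}\label{ass}
The set $\cM\subseteq\R^n$ is nonempty, closed and convex. Each $f_t:\R^n\to\R$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$ and take $W\ge2$.
\end{assumption}

Define
\[
q(\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}\in(0,1],\qquad
\alpha(\kappa)=\frac{2}{4-q(\kappa)}=\frac12+\frac{\sqrt\kappa}{2(\kappa+\sqrt\kappa+1)} .
\]
Measuring decisions in units of $\lambda/\mu$ and costs in units of $\lambda^2/\mu$ reduces the problem to $\lambda=\mu=1$ and $L=\kappa$. The lemmas and propositions of this section are stated in these units. The proofs use them too, unless $\lambda$ or $\mu$ appears explicitly.

For two extremals $(M,Z)$ and $(M',Z')$ with the same losses, put
\[
d_j=M_j-M_j',\quad p_j=Z_j-Z_j',\quad v_j=p_{j+1}-p_j,\quad
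E_j^-=\ip{p_j}{d_j},\quad E_j^+=\ip{p_{j+1}}{d_j}.
\]
Note that $\|p_j\|\le2$. We set $q=q(\kappa)$ if both extremals lie in the interior of $\cM$, and $q=0$ otherwise. The time reversal $(M_j,Z_j)\mapsto(M_{-j},-Z_{1-j})$ produces extremals for the reversed losses and replaces $E_j^\pm$ by $-E_{-j}^\mp$.

\begin{lemma}\label{lem:basic}
Every pair of extremals satisfies
\begin{align}
E_j^+-E_j^-&=\ip{v_j}{d_j}\ge\|d_j\|^2,\label{eq:stage}\\
E_j^--E_{j-1}^+&\ge\tfrac12\|p_j\|^2\big(\|\Delta M_j\|+\|\Delta M_j'\|\big)\ge\tfrac12\|p_j\|^2\|\Delta d_j\|,\label{eq:edge}\\
q\,\ip{p}{d_j}\ip{p}{v_j}&\le\|p\|^2\ip{v_j}{d_j}\qquad\text{for all }p\in\R^n.\label{eq:angle}
\end{align}
Here \eqref{eq:edge} holds at every edge where both extremals satisfy \eqref{eq:kkt2}. Moreover, $\|d_j\|\le4$, and $\|v_j\|\le\kappa\|d_j\|$ if $q>0$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:stage} follows from \eqref{eq:kkt1}, strong convexity, and monotonicity of the normal cone. It gives $\|d_j\|\le\|v_j\|\le4$.

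If $\Delta M_j\ne0$, then $Z_j=\Delta M_j/\|\Delta M_j\|$, and $2\ip{p_j}{Z_j}=\|p_j\|^2+1-\|Z_j'\|^2\ge\|p_j\|^2$. Thus $\ip{p_j}{\Delta M_j}\ge\frac12\|p_j\|^2\|\Delta M_j\|$ in all cases. Adding the same inequality with the extremals exchanged gives \eqref{eq:edge}.

For $q=0$, \eqref{eq:angle} follows from \eqref{eq:stage}. For $q>0$ we have $v_j=\nabla f_j(M_j)-\nabla f_j(M_j')$, so $\|v_j\|\le\kappa\|d_j\|$. Dropping the index, co-coercivity \cite[Theorem 2.1.12]{Nesterov2004} gives
\[
(1+\kappa)\ip vd\ge\kappa\|d\|^2+\|v\|^2\ge2\sqrt\kappa\,\|v\|\|d\|.
\]
For a unit vector $p$, the matrix $2pp^\top-I$ is orthogonal. This yields Buzano's inequality, which is the first step in
\[
2\ip pd\ip pv\le\ip vd+\|v\|\|d\|\le\Big(1+\frac{1+\kappa}{2\sqrt\kappa}\Big)\ip vd=\frac2q\ip vd .\qedhere
\]
\end{proof}

Thus the energy $\ip pd$ is nondecreasing along the chain. The key observation is that, once the energy is positive, it remains nondecreasing after division by $\|p\|^q$.

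\begin{lemma}[Monotonicity formula]\label{lem:mono}
Let $k\ge1$. Two extremals on $[t,t+k-1]$ satisfy $E_t^-\le\frac8k(\|p_t\|/2)^q$. Two extremals on $[t-k,t-1]$ satisfy $-E_{t-1}^+\le\frac8k(\|p_t\|/2)^q$. Here $0^0=1$.
\end{lemma}

\begin{proof}
By time reversal it suffices to prove the first claim, and we may assume $E_t^->0$. For real $s$ with $j\le s<j+1$, define
\[
p(s)=p_j+(s-j)v_j,\qquad E(s)=\ip{p(s)}{d_j},\qquad\theta(s)=\|p(s)\|/2\le1 .
\]
By \eqref{eq:stage} and \eqref{eq:edge}, $E$ is nondecreasing for $t\le s<t+k$. Hence $E>0$ and $\theta>0$. Between integers, \eqref{eq:angle} gives
\[
(\log E)'=\frac{\ip{v_j}{d_j}}{\ip{p}{d_j}}\ge q\,\frac{\ip p{v_j}}{\|p\|^2}=q(\log\theta)' .
\]
At integers, $\theta$ is continuous and $E$ can only jump upward. So $E/\theta^q$ is nondecreasing. If $\phi$ is its initial value, then $E\ge\phi\theta^q\ge\phi\theta$. Between integers we therefore have
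\[
E'\ge\|d_j\|^2\ge\frac{E^2}{4\theta^2}\ge\frac14\max\{E,\phi\}^2 .
\]
Integration gives $k\le\int_0^\infty4\max\{y,\phi\}^{-2}\,dy=8/\phi$, which is the claim.
\end{proof}

To obtain a pointwise bound, we use that a large difference must either persist or shrink. Persisting costs energy by \eqref{eq:stage}, and shrinking costs energy by \eqref{eq:edge}.

\begin{proposition}[Interior estimate]\label{prop:upper}
Two extremals on $[t-k,t+k]$, $k\ge1$, satisfy $\|d_t\|\le Ck^{-2/(4-q)}$.
\end{proposition}

\begin{proof}
Take $t=0$ and $h=\|d_0\|>0$. Since $h\le4$, we may assume $k\ge2$. Let $m=\lfloor k/2\rfloor\ge k/3$. For $1\le s\le m$, Lemmas \ref{lem:basic} and \ref{lem:mono} give
\begin{equation}\label{eq:budget}
\sum_{j=0}^{s-1}\|d_j\|^2+\frac12\sum_{j=1}^s\|p_j\|^2\|\Delta d_j\|\le E_s^--E_{-1}^+\le\frac{24}k\,\Theta^q,
\end{equation}
where $\Theta=\frac12\max\{\|p_0\|,\|p_s\|\}\le1$. If $\|d_j\|\ge h/2$ for all $j\in[0,m]$, then $s=m$ gives $h\le17/k$, which suffices.

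Otherwise, let $s\in[1,m]$ be the first index with $\|d_s\|<h/2$. Put
\[
\Sigma=\sum_{j=0}^{s-1}\|d_j\|\ge h,\qquad\theta=\min_{0\le j\le s}\|p_j\|,\qquad R=\max\{\theta,\sqrt\Sigma\}\ge\sqrt h .
\]
The left side of \eqref{eq:budget} is at least $h\Sigma/2+h\theta^2/4\ge hR^2/4$. If $q>0$, the bound $\|v_j\|\le\kappa\|d_j\|$ gives $\Theta\le\min\{1,\theta+\kappa\Sigma\}\le2\kappa R$. The last step is checked separately for $\Sigma\le1$ and $\Sigma>1$. Thus $\Theta^q\le(2\kappa R)^q$, which is also true for $q=0$. We conclude that
\[
h^{2-q/2}\le hR^{2-q}\le96(2\kappa)^q/k .
\]
Finally, $q\le\min\{1,4/\sqrt\kappa\}$ implies $(2\kappa)^q\le2e^{8/e}$.
\end{proof}

For the lower bounds it is enough to design the differences $d_j$ and $p_j$. The next lemma supplies the losses.

\begin{lemma}\label{lem:realize}
Let $d_0=0,d_1,\dots,d_J\in\cM$, and let $p_1,\dots,p_J$ have norm at most $1$. Suppose that $\|d_J\|\le1/W$ and
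\begin{align}
\ip{p_j}{\Delta d_j}&\ge\tfrac12\|p_j\|^2\|\Delta d_j\|, &&1\le j\le J,\label{eq:cone}\\
p_{j+1}-p_j&=Q_jd_j+\nu_j, &&1\le j<J,\label{eq:flow}
\end{align}
where $Q_j$ is symmetric, $I\preceq Q_j\preceq\kappa I$, and $-\nu_j\in\mathcal N(0)$. Then $S(W)\ge\|d_1\|$, and quadratic losses witness this bound.
\end{lemma}

\begin{proof}
For $j\ge J$, set $d_j=d_J$, $Q_j=I$, $\nu_j=0$ and $p_{j+1}=p_j+d_J$. Then \eqref{eq:cone} and \eqref{eq:flow} hold for all $j\ge1$, and $\|p_j\|\le2$ for $j\le W+1$. For these $j$, let $Z_j=\Delta d_j/\|\Delta d_j\|$ if $\Delta d_j\ne0$, and $Z_j=p_j/2$ otherwise. Put $Z_j'=Z_j-p_j$. In the first case, \eqref{eq:cone} gives $\|Z_j'\|^2=1-2\ip{p_j}{Z_j}+\|p_j\|^2\le1$. In the second, both multipliers have norm $\|p_j\|/2\le1$. For the losses
\[
f_j(M)=\tfrac12\ip M{Q_jM}+\ip{Z_{j+1}'-Z_j'+\nu_j}{M},
\]
we have $Z_{j+1}-Z_j=\nabla f_j(d_j)$ and $Z'_{j+1}-Z'_j=\nabla f_j(0)-\nu_j$. So $(d_j,Z_j)$ and $(0,Z_j')$ are extremals on $[1,W]$ starting from $0$.
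\end{proof}

In the next construction, $d_1$ is almost orthogonal to a small $p_1$, so it can be created and removed at little cost in energy. Afterwards $p_j$ spirals outward, nearly attaining equality in the monotonicity formula.

\begin{proposition}[Spiral]\label{prop:spiral}
If $\cM=\R^n$ and $n\ge2$, then $S(W)\ge cW^{-\alpha(\kappa)}$.
\end{proposition}

\begin{proof}
It suffices to treat $\kappa\le W$. Indeed, for $\kappa>W$ we may use the example with condition number $W$, since $W^{-\alpha(W)}\ge W^{-1/2-1/(2\sqrt W)}\ge e^{-1/e}W^{-1/2}$ and $\alpha(\kappa)\ge1/2$.

Identify a plane in $\R^n$ with $\mathbb C$, and put
\[
\tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\beta=1+\tau^2=2-q(\kappa)\in[1,2),\qquad\omega=\sqrt\kappa\,\frac{1+i\tau}{1-i\tau}.
\]
We have $|\omega|^2=\kappa$ and $\operatorname{Re}\omega=2\kappa/(1+\kappa)$, so $|\omega-\frac{\kappa+1}2|=\frac{\kappa-1}2$. For each $d\in\mathbb C$ there is therefore a reflection $U$ of the plane with $\omega d=(\frac{\kappa+1}2I+\frac{\kappa-1}2U)d$. This matrix is symmetric with eigenvalues $1$ and $\kappa$. Extending it by the identity, we see that $p_{j+1}-p_j=\omega d_j$ is allowed in \eqref{eq:flow}.

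\emph{Construction.} Let $\sigma>0$ satisfy $\sigma^2=c_0W^{-\alpha(\kappa)}$, where $c_0\le1/16$ is fixed below. Start with
\[
p_1=\sigma,\qquad d_1=\sigma^2(\sigma+i),\qquad p_2=p_1+d_1,\qquad\ell_2=\frac1{6\sqrt\kappa\,\sigma^2}.
\]
Since $\kappa\le W$, we have $\ell_2\ge1$. Write $\theta_j=|p_j|$, and for $j\ge2$ define
\[
d_j=\frac{(1-i\tau)p_j}{\sqrt\kappa\,\ell_j},\qquad
p_{j+1}=p_j+\omega d_j=p_j\Big(1+\frac{1+i\tau}{\ell_j}\Big),\qquad
\ell_{j+1}=\ell_j+\beta-\theta_{j+1}.
\]
Stop at the first $J\ge2$ with $\theta_J\ge1/6$. We have $\theta_2\le2\sigma\le1/2$. By induction, for $2\le j<J$,
\begin{equation}\label{eq:induction}
(1+1/\ell_j)\theta_j\le\theta_{j+1}\le3\theta_j<\tfrac12,\qquad\tfrac12\le\ell_{j+1}-\ell_j\le2 .
\end{equation}
In particular, $\ell_j\ge j/2$. Also, $J$ is finite, since otherwise $\sum_j1/\ell_j$ would diverge and $\theta_j$ would be unbounded.

\emph{Verification of \eqref{eq:cone}.} With $\zeta_j=\Delta d_j/p_j$, the condition reads $\operatorname{Re}\zeta_j\ge\frac12\theta_j|\zeta_j|$. It holds for $\zeta_1=\sigma(\sigma+i)$. Next,
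\[
\zeta_2=6\sigma^2(1-i\tau)-\frac{\sigma(\sigma+i)}{1+\sigma^2+i\sigma}.
\]
The fraction has modulus at most $\sigma$ and real part at most $2\sigma^2$. Hence $\operatorname{Re}\zeta_2\ge4\sigma^2$ and $|\zeta_2|\le4\sigma$, which suffices because $\theta_2\le2\sigma$. For $3\le j\le J$,
\[
\zeta_j=\frac{1-i\tau}{\sqrt\kappa}\Big(\frac1{\ell_j}-\frac1{\ell_{j-1}+1+i\tau}\Big)
=\frac{\theta_j+i\tau(\beta-\theta_j)}{\sqrt\kappa\,\ell_j(\ell_{j-1}+1+i\tau)} .
\]
The last numerator has real part $\theta_j$, nonnegative imaginary part, and modulus at most $2$. Its argument thus lies between $0$ and $\arccos(\theta_j/2)$. The argument of the denominator lies between $0$ and $\pi/4$, hence in the same range. Therefore $|\arg\zeta_j|\le\arccos(\theta_j/2)$, as required.

\emph{Size of $d_J$.} For $2\le j<J$, the inequalities $y-y^2/2\le\log(1+y)\le y$ give
\[
\log\frac{\theta_{j+1}}{\theta_j}\le\frac1{\ell_j}+\frac1{\ell_j^2},\qquad
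\log\frac{\ell_{j+1}}{\ell_j}\ge\frac{\beta-\theta_{j+1}}{\ell_j}-\frac2{\ell_j^2}.
\]
By \eqref{eq:induction}, one step increases $\log(\theta_j^\beta/\ell_j)$ by at most
\[
\theta_{j+1}/\ell_j+4/\ell_j^2\le3(\theta_{j+1}-\theta_j)+16/j^2 .
\]
These bounds sum to less than $12$. Since $\theta_J\ge1/6$,
\[
|d_J|\le\frac{6\sqrt2\,\theta_J^\beta}{\sqrt\kappa\,\ell_J}\le\frac{6\sqrt2\,e^{12}\,\theta_2^\beta}{\sqrt\kappa\,\ell_2}\le C\sigma^{2+\beta}=C(\sigma^2)^{1/\alpha(\kappa)}\le\frac{Cc_0}W .
\]
For a small absolute constant $c_0$, Lemma \ref{lem:realize} applies and gives $S(W)\ge|d_1|\ge\sigma^2$.
\end{proof}

Active constraints can also rotate $p_j$, even when all Hessians are the identity. We say that $\cM$ has a \emph{corner of size $r$} at $M^\circ\in\cM$ if there are orthonormal $e_1,e_2$ such that $M^\circ+re_i\in\cM$ and $-e_i\in\mathcal N(M^\circ)$ for $i=1,2$. The set $\cM_{\rm DAC}$ has a corner of size $\min\{r_1,r_2\}$. To see this, let $F$ be a matrix whose only nonzero entry is a $1$, and take $M^\circ=(r_1F,r_2F,0,\dots)$, $e_1=(-F,0,0,\dots)$ and $e_2=(0,-F,0,\dots)$.

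\begin{proposition}[Corner]\label{prop:corner}
If $\cM$ has a corner of size $r$, then $S(W)\ge h:=\min\{r,1/(81\sqrt W)\}$ for every $\kappa\ge1$.
\end{proposition}

\begin{proof}
Translate $M^\circ$ to $0$, extend $e_j$ with period two, and let $\sigma=\sqrt h\le1/9$. Put $a_0=a_1=h_0=0$, $h_1=h$, $h_2=3\sigma^3$, and
\[
a_j=2^{j-2}\sigma,\qquad h_{j+1}=\tfrac12(1+9a_j)h_j\qquad(j\ge2).
\]
Let $J$ be the first index with $a_J>1/9$. Then $a_J\le2/9$ and $h_1\ge\dots\ge h_J$. For $1\le j\le J$, define
\[
d_j=h_je_j\in\cM,\qquad p_j=a_je_j+(a_{j-1}+h_{j-1})e_{j-1}.
\]
For $j\ge2$ we have $a_j-a_{j-1}\ge\sigma\ge h_{j-1}$. Hence $\|p_j\|^2\le2a_j^2\le1$, and
\[
p_{j+1}-p_j-d_j=(a_{j+1}-a_{j-1}-h_{j-1})e_{j+1}
\]
is a nonnegative multiple of $e_{j+1}$. This proves \eqref{eq:flow} with $Q_j=I$.

Condition \eqref{eq:cone} is trivial for $j=1$, where $p_1=0$. For $j\ge2$ we have $\|\Delta d_j\|\le2h_{j-1}$, so it suffices that
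\[
a_jh_j-(a_{j-1}+h_{j-1})h_{j-1}\ge2a_j^2h_{j-1}.
\]
For $j=2$, both sides equal $2h^2$. For $j\ge3$, the left side is $(9a_{j-1}^2-h_{j-1})h_{j-1}$, the right side is $8a_{j-1}^2h_{j-1}$, and $h_{j-1}\le\sigma^2\le a_{j-1}^2$.

Finally, $a_Jh_J=3h^2\prod_{j=2}^{J-1}(1+9a_j)\le3h^2\exp(9a_J)$. Thus $h_J\le200h^2\le1/W$, and Lemma \ref{lem:realize} applies.
\end{proof}

Combining these results gives the main theorem, which we state in the original units.

\begin{theorem}[Sharp decay of sensitivity]\label{thm:main}
Under Assumption \ref{ass}, the following hold.
\begin{itemize}
\item[(a)] If $\cM=\R$, then $S(W)=2\lambda/(\mu W)$.
\item[(b)] If $\cM=\R^n$ with $n\ge2$, then
\[
c\,\frac\lambda\mu\,W^{-\alpha(\kappa)}\le S(W)\le C\,\frac\lambda\mu\,W^{-\alpha(\kappa)} .
\]
\item[(c)] For every $\cM$, we have $S(W)\le C\lambda/(\mu\sqrt W)$. If $\cM$ has a corner of size $r$, as $\cM_{\rm DAC}$ does, then $S(W)\ge\min\{r,\lambda/(81\mu\sqrt W)\}$, even for $\kappa=1$.
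\end{itemize}
\end{theorem}

\begin{proof}
An extremal starting from $a$ at time $1$ extends to all $j\le0$ by
\begin{equation}\label{eq:padleft}
f_j=\tfrac12\|\cdot-a\|^2,\qquad M_j=a,\qquad Z_j=Z_1 .
\end{equation}
Extend two extremals with a common start in this way, and apply Proposition \ref{prop:upper} with $t=1$ and $k=W-1$. This gives the upper bounds in (b) and (c). The lower bounds are Propositions \ref{prop:spiral} and \ref{prop:corner}.

For (a), suppose $d_0=0<d_1$. Then \eqref{eq:edge} gives $p_1\ge0$. Using \eqref{eq:stage} and \eqref{eq:edge} alternately, we get $p_{j+1}\ge p_j+d_j>0$ and $d_{j+1}\ge d_j$. Hence $2\ge p_{W+1}\ge Wd_1$. Equality is attained for $f_j(M)=M^2/2$ and $a=2/W$, by the extremals $M_j=2/W$, $Z_j=-1+2(j-1)/W$ and $M_j'=0$, $Z_j'=-1$.
\end{proof}

\begin{remark}
Without constraints, exponents below $2/3$ require curvature that varies. If all losses are quadratic with the same Hessian $Q$, then $\ip pd^2\le\ip p{Q^{-1}p}\ip d{Qd}$ shows that $E/\ip p{Q^{-1}p}^{1/2}$ is nondecreasing in the proof of Lemma \ref{lem:mono}. That lemma and Proposition \ref{prop:upper} then hold with $q=1$ and with constants depending on $\kappa$.
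\end{remark}

\begin{remark}
The spiral does not need gradients of order $\lambda$, and it arises from control costs. Replace each $f_j$ by $m$ copies of $M\mapsto m^{-2}f_j(mM)$, repeat each point $M_j/m$ for $m$ stages, and interpolate the multipliers linearly. This gives extremals on $mW$ stages, with the same Hessians and with linear terms of size $\mathcal O(\lambda/m)$. For fixed $m$ the exponent is unchanged. Now take a scalar state, two inputs, $A=0$, $B=0$, $K=0$, and stationary unit-variance noise. The cost $c_t=\frac12u^\top Q_tu+x\,z_t^\top u+\frac12x^2$ is uniformly strongly convex when $Q_t\succeq I$ and $\|z_t\|\le\frac12$. Its surrogate is $\frac12\sum_i\ip{M^{[i]}}{Q_tM^{[i]}}+\ip{z_t}{M^{[0]}}$ plus a constant, so it realizes the slowed spiral in the block $M^{[0]}$.
\end{remark}

Each example above is designed to produce a large error at one prescribed time. One might fear that a single loss sequence could do so at every time, with different boundary values exposing different errors. An estimate for one pair of extremals cannot rule this out. The next theorem does, by using one pair to limit the motion of all extremals.

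\begin{theorem}[Total influence of the boundary]\label{thm:total}
Under Assumption \ref{ass}, fix the losses on an interval $\mathcal I$ of $N$ stages. Let $D_j=\sup\|M_j-M_j'\|$, where the supremum is over all pairs of extremals on $\mathcal I$. Then
\[
\sum_{j\in\mathcal I}D_j\le C\,\frac\lambda\mu\log(2N).
\]
\end{theorem}

\begin{proof}
Let $U_j^+=\sup E_j^+$ and $U_j^-=\sup(-E_j^-)$, with suprema over all pairs. By Lemma \ref{lem:basic}, both lie between $0$ and $8$, the sequence $U^+$ is nondecreasing, $U^-$ is nonincreasing, and $D_j^2\le U_j^++U_j^-$. By time reversal, it suffices to sum over the final segment of $\mathcal I$ on which $U_j^+\ge U_j^-$. There, the indices with $U_j^+\le N^{-2}$ contribute at most $\sqrt2$. The other indices form $\mathcal O(\log 2N)$ intervals, on each of which $\epsilon<U_j^+\le2\epsilon$ for some $\epsilon>0$. We show that each such interval $[r,s]$ contributes at most an absolute constant.

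Every pair has $E_s^+-E_r^-\le4\epsilon$, so
\begin{equation}\label{eq:epoch}
\sum_{j=r}^s\|d_j\|^2\le4\epsilon,\qquad\sum_{j=r+1}^s\|p_j\|^2\|\Delta M_j\|\le8\epsilon .
\end{equation}
Fix a reference pair $(M^{(1)},Z^{(1)})$, $(M^{(2)},Z^{(2)})$ with $E_r^+>\epsilon$, and put $\varrho_j=\|M_j^{(1)}-M_j^{(2)}\|$. All later energies of this pair exceed $\epsilon$. Hence $\varrho_j\ge\epsilon/2$ on $[r,s]$. Moreover, for $r<j\le s$ and any extremal $(M,Z)$,
\[
\frac{\epsilon^2}{\varrho_{j-1}\varrho_j}\le\|Z_j^{(1)}-Z_j^{(2)}\|^2\le2\|Z_j-Z_j^{(1)}\|^2+2\|Z_j-Z_j^{(2)}\|^2 .
\]
Multiply by $\|\Delta M_j\|$, sum, and apply \eqref{eq:epoch} twice. This gives $\sum_j\|\Delta M_j\|/(\varrho_{j-1}\varrho_j)\le32/\epsilon$. Consequently, every pair satisfies
\begin{equation}\label{eq:motion}
\sum_{j=r+1}^s\frac{\|\Delta d_j\|}{\varrho_{j-1}\varrho_j}\le\frac{64}\epsilon .
\end{equation}

Split $[r,s]$ into consecutive blocks, opening a new block whenever $\varrho_j$ differs by a factor of more than two from its value at the start of the current block. Let block $i$ have length $k_i$ and starting value $\gamma_i$. For the reference pair, \eqref{eq:epoch} gives $\sum_ik_i\gamma_i^2\le16\epsilon$, and \eqref{eq:motion} bounds the total variation of $1/\varrho_j$ by $64/\epsilon$. Since $|1/\gamma_{i+1}-1/\gamma_i|\ge1/(2\gamma_i)$ and the last $\gamma_i$ is at least $\epsilon/2$, we obtain $\sum_i1/\gamma_i\le130/\epsilon$.

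For an arbitrary pair, \eqref{eq:epoch} shows that $\|d_j\|\le2\sqrt{\epsilon/k_i}$ somewhere in block $i$. By \eqref{eq:motion}, $d_j$ varies by at most $256\gamma_i^2/\epsilon$ within that block. Neither bound depends on the pair. Using $\sqrt{k_i}\le4\sqrt\epsilon/\gamma_i$, we conclude that
\[
\sum_{j=r}^sD_j\le\sum_i\Big(2\sqrt{\epsilon k_i}+\frac{256k_i\gamma_i^2}\epsilon\Big)\le8\epsilon\sum_i\frac1{\gamma_i}+4096\le5136 .\qedhere
\]
\end{proof}

\begin{corollary}[Optimal tracking]\label{cor:online}
Let Assumption \ref{ass} hold and let $T\ge8W$. Suprema below are over the losses and $M_0$.
\begin{itemize}
\item[(a)] Every rule with lookahead $W$ has $\sup\|M_1-M_1^*\|\ge S(W)/2$. If $\cM$ contains a segment of length $4\lambda/(\mu W)$, it also has $\sup\sum_t\|M_t-M_t^*\|\ge\lambda T/(16\mu W)$.
\item[(b)] The two-sided rule satisfies
\[
\max_t\|M_t-M_t^*\|\le C\frac\lambda\mu W^{-\alpha},\qquad
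\sum_{t=1}^T\|M_t-M_t^*\|\le C\,\frac{\lambda T\log W}{\mu W},
\]
where $\alpha=\alpha(\kappa)$ for $\cM=\R^n$, and $\alpha=1/2$ for general $\cM$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) An extremal on $[1,k]$ with $k<T$ that starts from $M_0$ becomes the initial part of $\mathbf M^*$ if we choose
\begin{equation}\label{eq:padright}
f_j(M)=\tfrac12\|M-M_k\|^2-\frac{\ip{Z_{k+1}}M}{T-k},\qquad j>k .
\end{equation}
Indeed, the path can stay at $M_k$ while its multiplier decreases linearly to $Z_{T+1}=0$. Apply this with $k=W$ to two extremals with a common start. The rule makes the same first decision on both instances, so one of its two errors is at least $\|d_1\|/2$.

For the sum, center the segment at $M_0=0$ and let $e$ be its unit direction. Take independent uniform signs $s_0,s_1,\dots$, and use $f_j=\frac12\|\cdot-y_je\|^2$ for $m=\lfloor(T-1)/(4W)\rfloor\ge T/(8W)$ periods of length $4W$. In period $i=0,\dots,m-1$, let $y_j=3s_i/W$ for $2W$ stages, followed by $y_j=0$ for $2W$ stages. Consider the path equal to $2s_ie/W$ on the first half and $(s_i+s_{i+1})e/(2W)$ on the second. It is an extremal starting from $0$, with multipliers running linearly from $s_ie$ to $-s_ie$ and then to $s_{i+1}e$. Complete the instance by \eqref{eq:padright}. During the first $W$ stages of each second half, the rule has no information on $s_{i+1}$, so its expected error at each of them is at least $1/(2W)$. The expected total is at least $m/2$.

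(b) By \eqref{eq:padleft}, $\mathbf M^*$ extends to an extremal for all $j\le T$. The pointwise bound is then Proposition \ref{prop:upper} with $k=W-1$. Next, split $[1,T-W]$ into at most $T/W$ intervals $\mathcal I$ of length at most $W$. For $t\in\mathcal I$, the window used at time $t$ contains $\mathcal I$. Its minimizer and $\mathbf M^*$ both restrict to extremals on $\mathcal I$, so $\|M_t-M_t^*\|\le D_t$. Theorem \ref{thm:total} finishes the proof.
\end{proof}

The sequence $\widehat M_t$ is itself a rule with lookahead $W$. Part (a) therefore shows that the EDS bound cannot hold uniformly over strongly convex smooth losses, however the right boundary or a terminal cost is chosen. Lemma \ref{lem:mono} still gives the following guarantee for POC.

\begin{corollary}[POC without EDS]\label{cor:poc}
Let Assumption \ref{ass} hold, let $\cM$ have diameter $D_\cM$, and let $\|\nabla f_t\|\le G_f$ on $\cM$. For $0<\eta\le1/L$, put $\rho=\sqrt{1-\mu\eta}$ and $\varepsilon=\rho^W\sqrt WD_\cM$. Then POC satisfies
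\[
g_T(\mathbf M)-g_T(\mathbf M^*)\le\Gamma:=\frac{12\lambda^2T}{\mu W}+(G_f+2\lambda)\varepsilon T+\lambda D_\cM,
\qquad\mathcal E_{T,W}\le\varepsilon T+\sqrt{2T\Gamma/\mu}.
\]
\end{corollary}

\begin{proof}
Each proximal-gradient step contracts the distance to the window minimizer by the factor $\rho$ \cite[Proposition III.1]{POC}, so $\|M_t-\widehat M_t\|\le\varepsilon$. Let $V_t(a)$ be the optimal regularized cost of stages $t+1,\dots,T+W-1$ from $M_t=a$. This function is $\lambda$-Lipschitz.

Fix $t$. Let $X$ be the window minimizer and let $Y$ attain $V_{t-1}(M_{t-1})$. Both are extremals on the window starting from $M_{t-1}$, so $E_t^-\ge0$. With $m=\lfloor W/2\rfloor$, Lemmas \ref{lem:basic} and \ref{lem:mono} give
\[
\sum_{j=t}^{t+m-1}\|X_j-Y_j\|^2\le\frac{8\lambda^2}{\mu^2(W-m)} .
\]
Since $m(W-m)\ge2W^2/9$, some index $s$ in this range has $\|X_s-Y_s\|\le6\lambda/(\mu W)$.

Let $\Phi(\cdot)$ be the regularized cost of stages $t,\dots,s$ from $M_{t-1}$. Replacing $X$ by $Y$ on these stages cannot improve the window objective, so $\Phi(X)\le\Phi(Y)+\lambda\|X_s-Y_s\|$. Therefore
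\begin{align*}
\lambda\|X_t-M_{t-1}\|+f_t(X_t)+V_t(X_t)&\le\Phi(X)+V_s(X_s)\\
&\le\Phi(Y)+V_s(Y_s)+2\lambda\|X_s-Y_s\|\le V_{t-1}(M_{t-1})+\frac{12\lambda^2}{\mu W}.
\end{align*}
Replacing $X_t=\widehat M_t$ by $M_t$ increases the left side by at most $(G_f+2\lambda)\varepsilon$. Sum over $t$ and use
\[
V_0(M_0)\le g_T(\mathbf M^*)+V_T(M_T^*)\le g_T(\mathbf M^*)+V_T(M_T)+\lambda D_\cM .
\]
This proves the first bound. Strong convexity gives $\sum_t\|M_t-M_t^*\|^2\le2\Gamma/\mu$, and the second bound follows by Cauchy--Schwarz.
\end{proof}

\begin{remark}
In \cite{POC}, the weight is $\lambda=(H+2)^2L_f$, where $L_f$ is a coordinate-wise Lipschitz constant of the loss with memory. The proof of \cite[Theorem III.1]{POC} bounds the dynamic policy regret by $g_T(\mathbf M)-g_T(\mathbf M^*)+2\lambda P_T$ plus a truncation error, which is $\widetilde{\mathcal O}(1)$ for their choice $H=\Theta(\log T)$. In that setting, Corollary \ref{cor:poc} gives regret at most
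\[
\frac{12\lambda^2T}{\mu W}+\widetilde{\mathcal O}(1+P_T)\qquad\text{for all }W\ge\frac{\log T}{|\log\rho|}.
\]
The first term is $o(T)$ as soon as $W/\lambda^2\to\infty$, for which a polylogarithmic window suffices.
\end{remark}

\section{An Exactly Solvable Control Example}\label{sec:example}

This section shows that slow decay affects the actual control cost of POC. Take
\[
A=0\in\R^{2\times2},\qquad B=(0,1)^\top,\qquad K=0,
\]
and let the $w_t$ be independent and uniform on $\{\pm1\}^2$. The noise starts early enough for every surrogate loss to have its stationary form. Fix $0<y\le r_1$, put $y_t=(-1)^ty$, and let
\[
c_t(x,u)=\tfrac14\big(u-2y_tx^{(1)}\big)^2+\tfrac14\|x\|^2 .
\]
These costs are uniformly smooth and strongly convex. Let $e$ be the unit policy for which $u_t=w^{(1)}_{t-1}$. Under a constant policy $M$,
\[
\mathbb Eu_t^2=\|M\|^2,\qquad\mathbb E[u_tx_t^{(1)}]=\ip Me,\qquad\mathbb E\|x_t\|^2=2+\|M\|^2 .
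\]
There is no truncation error, and $f_t(M)=\frac12\|M-y_te\|^2$ up to an additive constant. Thus $\mu=L=1$.

\begin{proposition}\label{prop:example}
Let $W$ be even, $\lambda\ge y$, and $m=\min\{y,\lambda/W\}$. With $\delta=\eta=1/L=1$ and $M_0=me$, POC plays $M_t=me$ for all $t$. Its expected regret against the fixed policy $M=0$ is at least $m^2T/2-\mathcal O(1)$.
\end{proposition}

\begin{proof}
The gradient iterates are $\bar M_{j+1}=y_je$, so the right boundary at time $t$ is $y_{t+W-1}e=-y_te$. Since $\eta=1$ and the Hessians are the identity, one proximal-gradient step solves the window exactly. Suppose $M_{t-1}=me$. We exhibit the window minimizer and its multipliers as multiples of $e$.

If $y_t=-y$, take the path $(m,\dots,m,y)$, with $Z_{t+W}=Z_{t+W-1}=\lambda$ and
\[
Z_s=\lambda-\sum_{j=s}^{t+W-2}(m-y_j),\qquad t\le s\le t+W-2 .
\]
Because $y_{t+W-2}=-y$, each sum lies between $0$ and $Wm+y\le2\lambda$. The only possible jump is upward and has multiplier $\lambda$.

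If $y_t=y$, take the path $(m,0,\dots,0,-y)$. Set $Z_t=-\lambda+y-m$ and $Z_{t+W}=-\lambda$. For $1\le j<W$, let $Z_{t+j}=-\lambda$ when $j$ is odd, and $Z_{t+j}=-\lambda+y$ when $j$ is even. All jumps are downward and have multiplier $-\lambda$.

In both cases the multipliers have modulus at most $\lambda$, and \eqref{eq:kkt1} and \eqref{eq:kkt2} hold, including at the boundary edges. Hence $M_t=me$. For $t\ge2$, the expected cost exceeds that of $M=0$ by $m^2/2-y_tm$, and the partial sums of $y_t$ are bounded.
\end{proof}

At the origin, the gradient of the loss with memory in its newest argument is $-y_te$, so $L_f\ge y$. With $\lambda=(H+2)^2L_f$ and $H,W=\Theta(\log T)$, as in \cite{POC}, we get $\lambda/W\ge y$ for large $T$. For even $W$, POC then has regret at least $y^2T/2-\mathcal O(1)$ against a constant comparator. This does not contradict the conditional statement in \cite[Corollary III.1]{POC}. It shows that both the EDS assumption and the resulting $\widetilde{\mathcal O}(1+P_T)$ bound can fail for quadratic costs of period two.

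\section{Conclusion}\label{sec:conclusion}

The first-block sensitivity of a TV-regularized window is of order $W^{-1}$ for scalar decisions, $W^{-\alpha(\kappa)}$ for unconstrained vector decisions, and $W^{-1/2}$ on the DAC constraint set. These rates limit every online rule. A two-sided window attains the vector rates and has average error $\mathcal O(W^{-1}\log W)$. Two questions remain open. We do not know whether the logarithm in Theorem \ref{thm:total} is necessary. For POC itself, which feeds its previous decision back as the left boundary, our bounds place the worst-case average mismatch between the orders $W^{-1}$ and $W^{-1/2}$, and we have not determined its exact order.

\end{document}
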